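\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\mysim}{{\sim}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of the Minimum Model Theorem\\
for Logic Programs with Negation-as-Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rondogiannis and Wadge proved that every normal logic program has a minimum model over a truth
domain with one true and one false value for each countable ordinal. We give a short,
self-contained proof of their theorem. We cut the truth domain in two places for each ordinal,
and observe that on each cut the immediate consequence operator acts as the classical operator of
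a negation-free program. That program depends only on values of lower order. Taking its least
Herbrand model at every cut produces the minimum model, and minimality follows by looking at the
first order at which another model differs. The sets obtained in this way are the stages of Van
Gelder's alternating fixpoint. We also derive the other main results of Rondogiannis and Wadge:
the minimum model is the least fixpoint of the immediate consequence operator, it collapses to
the well-founded model, and it is produced both by their transfinite iteration and by their model
intersection construction.
\end{abstract}

\section{Introduction}

A logic program without negation has a least Herbrand model, and this fact takes only a few lines
to prove~\cite{vEK76}. Rondogiannis and Wadge~\cite{RW05} discovered that the fact survives the
addition of negation-as-failure, provided that truth and falsity are graded by the countable
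ordinals and models are compared one grade at a time. Their theorem is almost as easy to state as
the classical one. Its known proofs, however, are much longer: they either analyze a nested
transfinite iteration or develop a fixpoint theory for non-monotonic functions.

This paper shows that the theorem reduces directly to the classical one. Throughout, a program is
a set of normal clauses with finite bodies over a countable set of atoms, which covers the
programs of~\cite{RW05}. Our contributions are the following:
\begin{itemize}
\item We prove that every program has a unique minimum infinite-valued model, which is also the
least fixpoint of its immediate consequence operator $T_P$. The proof consists of three short
lemmas (\ref{lem:cuts}, \ref{lem:key} and~\ref{lem:M}) and two computations
(Theorems~\ref{thm:fix} and~\ref{thm:min}). It contains a single transfinite induction, which has
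no case distinction, and its only outside ingredient is the least model of a negation-free
program.

\item We deduce that this model collapses to the well-founded model, working from the original
definition by unfounded sets. We also deduce that the iteration and the model intersection
construction of~\cite{RW05} both yield this model. No result of~\cite{RW05} is assumed.
\end{itemize}
Section~\ref{sec:problem} describes the difficulty and the earlier proofs, and
Section~\ref{sec:idea} explains our approach informally. Section~\ref{sec:models} gives the
definitions and introduces cuts. Section~\ref{sec:tp} computes $T_P$ on a cut, and
Section~\ref{sec:construction} constructs the model. Section~\ref{sec:properties} proves that it
is the minimum and establishes its other properties. Section~\ref{sec:intersection} treats model
intersection, and Section~\ref{sec:discussion} closes with some remarks.

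\section{The Problem of Finding a Minimum Model}\label{sec:problem}

\subsection{The Problem}
The models of a program are the interpretations $I$ with $T_P(I)\le I$ pointwise. If $T_P$ were
monotonic, the Knaster--Tarski theorem would supply a least one. But negation reverses the
pointwise ordering, and $T_P$ also fails to be monotonic in the ordering $\sqsubseteq_\infty$ by
which models are compared. The one-clause program ${\tt p}\leftarrow\mysim{\tt p}$ already shows
this~\cite{Lud11}. Any proof must therefore find monotonicity somewhere else.

\subsection{The Existing Solutions}
The original proof~\cite{RW05} shows by transfinite induction that $T_P$ preserves each of a
family of preorders $\sqsubseteq_\alpha$, a property called $\alpha$-monotonicity. At each stage
$\alpha$ it iterates $T_P$ infinitely often, takes a limit, and resets the unsettled atoms. A
second transfinite induction shows that the stages are well defined and stable. A third, with an
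inner induction on the iterates, gives minimality. L\"udecke~\cite{Lud11} extended this method to
clauses whose bodies are arbitrary first-order formulas.

\'Esik and Rondogiannis~\cite{ER15} obtained a cleaner proof by abstraction. They axiomatized
complete lattices that carry a family of preorders, and proved a fixpoint theorem for functions
that are $\alpha$-monotonic for all $\alpha$; model intersection is treated in~\cite{ER14}.
\'Esik~\cite{Esi15} reproved the fixpoint theorem by representing these lattices as inverse
limits. Charalambidis, Chatziagapis and Rondogiannis~\cite{CCR20} simplified and extended the
theory using lexicographic lattice structures. To reach the minimum model theorem along these
lines, one proves the abstract theorem, checks that interpretations form a structure of the
required kind, and checks that $T_P$ is monotonic within each stratum.

Our proof draws on an older line of work. It uses the reduct of Gelfond and
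Lifschitz~\cite{GL88} and the alternating fixpoint of Van Gelder~\cite{vG93}, the latter in the
form that updates a lower and an upper estimate together (see~\cite{Fit02}). Describing a
many-valued object by its cuts is a standard device from fuzzy set theory~\cite{Zad71}. It is also
known that the ordinals in the minimum model record the stages of a well-founded construction:
this is the idea of the proof outlined for~\cite[Theorem~7.6]{RW05}, which refers to
Przymusinski's iterated least fixpoint~\cite{Prz89}, and it is pointed out in~\cite{ER15}. There
the correspondence is drawn after the minimum model has been obtained. What appears to be new here
is that, through the identity of Lemma~\ref{lem:key}, the alternating fixpoint by itself proves
existence and minimality.

\section{The Approach by Cuts}\label{sec:idea}

The truth values are ordered as follows, with $\alpha$ ranging over the countable ordinals:
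\[
F_0<F_1<\cdots<F_\alpha<\cdots<0<\cdots<T_\alpha<\cdots<T_1<T_0 .
\]
Suppose that we already know which atoms receive the values $T_\beta$ and $F_\beta$ for
$\beta<\alpha$. To settle order $\alpha$ we must answer two yes-or-no questions about each atom:
is its value at least $T_\alpha$, and is its value greater than $F_\alpha$?

Negation increases the index of a value by one. Hence, for a \emph{negative} literal, both
questions are answered by what we already know. Once these answers are substituted into the
program, each question turns into a negation-free program. The least models of these two programs
give the fewest possible $T_\alpha$ values and the most possible $F_\alpha$ values, which is
exactly what the ordering of models asks for. All that remains is to check that the answers are
consistent with each other.

\section{Infinite-Valued Models and Their Cuts}\label{sec:models}

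We first recall the notions of~\cite{RW05}. Greek letters denote countable ordinals, and $V$ is
the chain displayed above. The values $T_\alpha$ and $F_\alpha$ have \emph{order} $\alpha$, and
$0$ has order $+\infty$. Negation is given by $\mysim F_\alpha=T_{\alpha+1}$,
$\mysim T_\alpha=F_{\alpha+1}$ and $\mysim 0=0$. Every subset of $V$ has a least upper bound.
Indeed, a set that contains some $T_\alpha$ has a maximum. For any other set, take the least
$F_\alpha$ that bounds it, or $0$ if there is none.

\begin{definition}
A \emph{program} $P$ is a set of clauses
\begin{equation}\label{eq:clause}
p\leftarrow q_1,\ldots,q_n,\mysim r_1,\ldots,\mysim r_m \qquad (0\le n,m<\omega)
\end{equation}
over a countable set $B_P$ of atoms. An \emph{interpretation} is a function $I:B_P\to V$. It gives
the body of~\eqref{eq:clause} the value
$\min\{I(q_1),\ldots,I(q_n),\mysim I(r_1),\ldots,\mysim I(r_m)\}$. We let $T_P(I)(p)$ be the least
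upper bound of the values of the bodies of the clauses with head $p$. We call $I$ a \emph{model}
of $P$ if the value of each head is at least the value of its body, that is, if $T_P(I)\le I$
pointwise.
\end{definition}

A first-order program is identified with its ground instantiation. An empty minimum is $T_0$ and
an empty least upper bound is $F_0$. These conventions have the same effect as the clauses
$p\leftarrow{\tt true}$ and $p\leftarrow{\tt false}$ used in~\cite{RW05}. We fix $P$ from now on.

\begin{definition}
Let $I\parallel v$ be the set of atoms with value $v$, and let $I\sharp\alpha$ be the set of pairs
$(p,I(p))$ in which $I(p)$ has order $\alpha$. We say that $I$ and $J$ \emph{agree below $\alpha$}
if $I\sharp\beta=J\sharp\beta$ for all $\beta<\alpha$. We write $I\sqsubseteq_\alpha J$ if they
agree below $\alpha$ and
\[
I\parallel T_\alpha\subseteq J\parallel T_\alpha
\qquad\text{and}\qquad
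I\parallel F_\alpha\supseteq J\parallel F_\alpha .
\]
We write $I\sqsubseteq_\infty J$ if either $I=J$, or $I\sqsubseteq_\alpha J$ for the least $\alpha$
with $I\sharp\alpha\ne J\sharp\alpha$.
\end{definition}

The relation $\sqsubseteq_\infty$ is clearly antisymmetric, so a program has at most one least
model. We now introduce our one additional notion.

\begin{definition}
The two \emph{cuts of order $\alpha$} are the following sets $C\subseteq V$. Each has a
\emph{dual} $C^*$:
\[
\begin{array}{l@{\qquad}l}
C=\{v\mid v\ge T_\alpha\}, & C^*=\{v\mid v\ge F_\alpha\};\\[2pt]
C=\{v\mid v> F_\alpha\},   & C^*=\{v\mid v> T_\alpha\}.
\end{array}
\]
For $S\subseteq V$ we put $I[S]=\{p\mid I(p)\in S\}$, with abbreviations such as
$I[{\ge}T_\alpha]$.
\end{definition}

\begin{lemma}\label{lem:cuts}
Interpretations $I$ and $J$ agree below $\alpha$ iff $I[C]=J[C]$ for all cuts $C$ of order less
than $\alpha$. If they do agree below $\alpha$, then:
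\begin{enumerate}
\item $I[C^*]=J[C^*]$ for all cuts $C$ of order at most $\alpha$;
\item $I\sqsubseteq_\alpha J$ iff $I[C]\subseteq J[C]$ for both cuts $C$ of order $\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $I[{\ge}T_\beta]$ is the disjoint union of the sets $I\parallel T_\gamma$ with
$\gamma\le\beta$. The complement of $I[{>}F_\beta]$ is the disjoint union of the sets
$I\parallel F_\gamma$ with $\gamma\le\beta$. The same descriptions, with $\gamma<\beta$, apply to
$I[{>}T_\beta]$ and to the complement of $I[{\ge}F_\beta]$. All the claims follow.
\end{proof}

\section{The Immediate Consequence Operator on a Cut}\label{sec:tp}

For $X,Y\subseteq B_P$, let $t(X,Y)$ be the set of heads of those clauses~\eqref{eq:clause} in
which every $q_i$ lies in $X$ and no $r_j$ lies in $Y$. The monotonic map $t(\cdot,Y)$ is the
classical consequence operator of a negation-free program, namely the reduct of $P$ by
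$Y$~\cite{GL88}. Let $G(Y)$ be the least Herbrand model of that program, that is, the union of the
finite iterates of $t(\cdot,Y)$ on the empty set~\cite{vEK76}. It has three familiar properties:
\begin{itemize}
\item[(G1)] $t(G(Y),Y)=G(Y)$;
\item[(G2)] if $t(X,Y)\subseteq X$, then $G(Y)\subseteq X$;
\item[(G3)] if $Y\subseteq Y'$, then $G(Y')\subseteq G(Y)$.
\end{itemize}
The first holds because bodies are finite, and the other two hold by induction on the iterates.
The next lemma connects $T_P$ with this classical setting.

\begin{lemma}\label{lem:key}
For every interpretation $I$ and every cut $C$,
\[
T_P(I)[C]=t(I[C],I[C^*]).
\]
\end{lemma}
\begin{proof}
Let $C$ have order $\alpha$. It consists of all values above a single value, $T_{\alpha+1}$ or
$F_\alpha$. So a least upper bound lies in $C$ iff one of its arguments does, and a finite minimum
lies in $C$ iff all its arguments do. By the definition of negation, $\mysim v\ge T_\alpha$ iff
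$v<F_\alpha$, and $\mysim v\le F_\alpha$ iff $v>T_\alpha$. In other words, $\mysim v\in C$ iff
$v\notin C^*$. Therefore $T_P(I)(p)\in C$ iff some clause~\eqref{eq:clause} with head $p$ has
every $I(q_i)$ in $C$ and no $I(r_j)$ in $C^*$.
\end{proof}

\section{Construction of the Minimum Model $M$}\label{sec:construction}

We want an interpretation each of whose cuts is the least model of the corresponding reduct. This
requirement can be read as a recursive definition.

\begin{definition}\label{def:M}
For every countable ordinal $\alpha$, let
\[
L_\alpha=G(U_{<\alpha}) \qquad\text{and}\qquad U_\alpha=G(L_{<\alpha}),
\]
where $L_{<\alpha}=\bigcup_{\beta<\alpha}L_\beta$ and $U_{<\alpha}=\bigcap_{\beta<\alpha}U_\beta$.
In particular $L_{<0}=\emptyset$ and $U_{<0}=B_P$. Put
\[
M(p)=\begin{cases}
T_\alpha & \text{if $\alpha$ is least such that $p\in L_\alpha$,}\\
F_\alpha & \text{if $\alpha$ is least such that $p\notin U_\alpha$,}\\
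0        & \text{if neither case applies for any $\alpha$.}
\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:M}
$M$ is well defined, and $M[C]=G(M[C^*])$ for every cut $C$.
\end{lemma}
\begin{proof}
As $\alpha$ increases, the union $L_{<\alpha}$ grows and the intersection $U_{<\alpha}$ shrinks.
So by (G3), $L_\alpha$ grows and $U_\alpha$ shrinks. We show $L_\alpha\subseteq U_\alpha$ by
induction. For $\beta,\gamma<\alpha$ and $\mu=\max(\beta,\gamma)$, the hypothesis gives
\[
L_\beta\subseteq L_\mu\subseteq U_\mu\subseteq U_\gamma .
\]
Hence $L_{<\alpha}\subseteq U_{<\alpha}$, and (G3) yields $L_\alpha\subseteq U_\alpha$. The
displayed inclusions therefore hold for all $\beta$ and $\gamma$, so the cases in the definition
of $M$ are exclusive. That definition now gives
\[
M[{\ge}T_\alpha]=L_\alpha,\quad M[{\ge}F_\alpha]=U_{<\alpha},\quad
M[{>}F_\alpha]=U_\alpha,\quad M[{>}T_\alpha]=L_{<\alpha}.
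\]
So the claimed equations are the ones that define $L_\alpha$ and $U_\alpha$.
\end{proof}

\begin{example}
Consider the program
\[
{\tt a}\leftarrow\qquad
{\tt b}\leftarrow\mysim{\tt a}\qquad
{\tt b}\leftarrow{\tt c}\qquad
{\tt c}\leftarrow{\tt b}\qquad
{\tt d}\leftarrow\mysim{\tt b}\qquad
{\tt e}\leftarrow{\tt d},\mysim{\tt e}
\]
The construction proceeds as follows:
\[
\begin{array}{c|l|l|l}
\alpha & L_\alpha & U_\alpha & M\sharp\alpha\\ \hline
0 & \{{\tt a}\} & \{{\tt a},{\tt b},{\tt c},{\tt d},{\tt e}\} & \{({\tt a},T_0)\}\\
1 & \{{\tt a}\} & \{{\tt a},{\tt d},{\tt e}\} & \{({\tt b},F_1),({\tt c},F_1)\}\\
2 & \{{\tt a},{\tt d}\} & \{{\tt a},{\tt d},{\tt e}\} & \{({\tt d},T_2)\}
\end{array}
\]
Nothing changes afterwards, and so $M({\tt e})=0$.
\end{example}

\section{Properties of $M$}\label{sec:properties}

We begin with the minimum model theorem.

\begin{theorem}\label{thm:fix}
$M$ is a fixpoint of $T_P$, and hence a model of $P$.
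\end{theorem}
\begin{proof}
For every cut $C$, Lemma~\ref{lem:key}, Lemma~\ref{lem:M} and (G1) give
\[
T_P(M)[C]=t(M[C],M[C^*])=M[C].
\]
By Lemma~\ref{lem:cuts}, an interpretation is determined by its cuts.
\end{proof}

\begin{theorem}\label{thm:min}
If a model $N$ of $P$ agrees with $M$ below $\alpha$, then $M\sqsubseteq_\alpha N$. Consequently,
$M$ is the least model of $P$ with respect to $\sqsubseteq_\infty$.
\end{theorem}
\begin{proof}
Let $C$ be a cut of order $\alpha$. By Lemma~\ref{lem:cuts}(1), Lemma~\ref{lem:key} and
$T_P(N)\le N$,
\[
t(N[C],M[C^*])=t(N[C],N[C^*])=T_P(N)[C]\subseteq N[C].
\]
So $M[C]=G(M[C^*])\subseteq N[C]$ by (G2), and $M\sqsubseteq_\alpha N$ by Lemma~\ref{lem:cuts}(2).
For an arbitrary model $N\neq M$, apply this to the least $\alpha$ with
$M\sharp\alpha\ne N\sharp\alpha$.
\end{proof}

Since every fixpoint of $T_P$ is a model, we obtain:

\begin{corollary}
$M$ is the least fixpoint of $T_P$ with respect to $\sqsubseteq_\infty$.
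\end{corollary}

This completes the proof of the minimum model theorem. The rest of the paper identifies $M$ with
the other descriptions of it given in~\cite{RW05}. We first record that the construction stops.

\begin{lemma}\label{lem:depth}
There is a least countable ordinal $\delta$ with $M\sharp\delta=\emptyset$, and every nonzero
value taken by $M$ has order less than $\delta$. The sets $L=M[{>}0]$ and $U=M[{\ge}0]$ satisfy
$L=G(U)$ and $U=G(L)$.
\end{lemma}
\begin{proof}
There are countably many atoms and uncountably many orders, so $\delta$ exists. The condition
$M\sharp\delta=\emptyset$ says that $(L_\delta,U_\delta)=(L_{<\delta},U_{<\delta})$. By induction,
every later stage of the recursion applies $G$ to this same pair and returns it unchanged. So no
atom receives a nonzero value from stage $\delta$ on. Hence $L=L_\delta=L_{<\delta}$ and
$U=U_\delta=U_{<\delta}$, and the two equations are those of stage $\delta$.
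\end{proof}

Next we recall the well-founded model~\cite{vGRS91}. Write a three-valued interpretation as a pair
$(X,Y)$ with $X\subseteq Y$, where $X$ contains the true atoms and $Y$ the atoms that are not
false. A set of atoms is \emph{unfounded} if every clause with head in the set has a false body
literal or a positive body atom in the set. Equivalently, its complement $Z$ satisfies
\begin{equation}\label{eq:unf}
t(Z\cap Y,X)\subseteq Z .
\end{equation}
The operator $W_P$ makes the atoms of $t(X,Y)$ true and the atoms of the greatest unfounded set
false. Thus $(X,Y)$ is a fixpoint of $W_P$ iff $t(X,Y)=X$ and $Y$ is the least $Z$
satisfying~\eqref{eq:unf}. The \emph{well-founded model} is the fixpoint whose true atoms are
true, and whose false atoms are false, in every fixpoint.

\begin{theorem}\label{thm:wf}
Replacing every $T_\alpha$ in $M$ by \emph{True} and every $F_\alpha$ by \emph{False} gives the
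well-founded model of $P$.
\end{theorem}
\begin{proof}
The replacement gives the pair $(L,U)$. By Lemma~\ref{lem:depth} and (G1), $t(L,U)=L$ and
$t(U,L)=U$. So $Z=U$ satisfies~\eqref{eq:unf} for this pair. Any $Z$ that does so has
$t(Z\cap U,L)\subseteq Z\cap U$, and hence $U=G(L)\subseteq Z$ by (G2). Thus $(L,U)$ is a fixpoint
of $W_P$.

Let $(X,Y)$ be any fixpoint. Then $G(Y)\subseteq X$ by (G2). Also $Y\subseteq G(X)$, because
$Z=G(X)$ satisfies~\eqref{eq:unf}. If $L_{<\alpha}\subseteq X$ and $Y\subseteq U_{<\alpha}$, then
(G3) gives $L_\alpha\subseteq G(Y)\subseteq X$ and $Y\subseteq G(X)\subseteq U_\alpha$. By
induction, $L\subseteq X$ and $Y\subseteq U$.
\end{proof}

Finally, we recall the iteration by which Rondogiannis and Wadge define their model $M_P$. Stage
$\alpha$ starts from an interpretation $J_\alpha$. Here $J_0$ is constantly $F_0$, and
$J_{\alpha+1}=M_\alpha$. For a limit $\alpha$, the interpretation $J_\alpha$ extends
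$\bigcup_{\beta<\alpha}M_\beta\sharp\beta$ by giving the value $F_\alpha$ to all other atoms. The
iterates $T_P^n(J_\alpha)$ are required to form a $\sqsubseteq_\alpha$-increasing chain, and the
result of the stage is
\[
M_\alpha(p)=\begin{cases}
J_\alpha(p)  & \text{if $J_\alpha(p)$ has order less than $\alpha$,}\\
T_\alpha     & \text{if $T_P^n(J_\alpha)(p)=T_\alpha$ for some $n<\omega$,}\\
F_\alpha     & \text{if $T_P^n(J_\alpha)(p)=F_\alpha$ for all $n<\omega$,}\\
F_{\alpha+1} & \text{otherwise.}
\end{cases}
\]
At the first $\alpha$ with $M_\alpha\sharp\alpha=\emptyset$, one obtains $M_P$ from $M_\alpha$ by
changing all values of order at least $\alpha$ to $0$.

\begin{theorem}\label{thm:iter}
This iteration is well defined, and $M_P=M$.
\end{theorem}
\begin{proof}
Let $K_\alpha$ be $M$ with all values of order at least $\alpha$ changed to $F_\alpha$. We claim
that $J_\alpha=K_\alpha$ and $M_\alpha=K_{\alpha+1}$ for all $\alpha$. The theorem then follows
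from Lemma~\ref{lem:depth}. We argue by induction. The hypothesis for smaller ordinals gives
$J_\alpha=K_\alpha$ at once, so it remains to examine the iterates $I_n=T_P^n(K_\alpha)$.

If $I$ agrees with $M$ below $\alpha$, then Lemmas~\ref{lem:cuts} and~\ref{lem:key} give
\begin{equation}\label{eq:step}
T_P(I)[C]=t(I[C],M[C^*])\qquad\text{for all cuts $C$ of order at most $\alpha$.}
\end{equation}
For cuts of order less than $\alpha$, the right side is $t(M[C],M[C^*])=M[C]$. So $T_P(I)$ again
agrees with $M$ below $\alpha$, and hence every $I_n$ does.

Now let $C$ have order $\alpha$. By~\eqref{eq:step}, the sets $I_n[C]$ are the iterates of the
monotonic map $t(\cdot,M[C^*])$ on $I_0[C]=M[{>}T_\alpha]$. This starting set is contained in
$I_1[C]$, since $I_1$ agrees with $M$ below $\alpha$. It is also contained in $M[C]$, which is a
fixpoint of the map. So the sets $I_n[C]$ increase and stay inside $M[C]$. They contain the
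corresponding iterates on the empty set, so their union is $G(M[C^*])=M[C]$.

By Lemma~\ref{lem:cuts}(2), the $I_n$ form a $\sqsubseteq_\alpha$-increasing chain. The two unions
just computed show that $I_n(p)=T_\alpha$ for some $n$ iff $M(p)=T_\alpha$, and that
$I_n(p)=F_\alpha$ for all $n$ iff $M(p)=F_\alpha$. Thus $M_\alpha=K_{\alpha+1}$.
\end{proof}

\section{The Model Intersection Theorem}\label{sec:intersection}

The construction in~\cite[Section~8]{RW05} filters the set of all models, one order at a time. For
a set $R$ of interpretations, let
\[
\textstyle\bigodot^\alpha R=\{(p,T_\alpha)\mid N(p)=T_\alpha\text{ for all }N\in R\}
\cup\{(p,F_\alpha)\mid N(p)=F_\alpha\text{ for some }N\in R\}.
\]
Let $R_\alpha$ be the set of models of $P$ that belong to $S_\beta$ for all $\beta<\alpha$, and
let
\[
\textstyle S_\alpha=\{N\in R_\alpha\mid N\sharp\alpha=\bigodot^\alpha R_\alpha\}.
\]

\begin{theorem}
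For every $\alpha$, the set $S_\alpha$ consists of the models of $P$ that agree with $M$ below
$\alpha+1$. Hence $\bigcap_\alpha S_\alpha=\{M\}$.
\end{theorem}
\begin{proof}
We use induction on $\alpha$. By the hypothesis, $R_\alpha$ consists of the models that agree with
$M$ below $\alpha$. It contains $M$, and Theorem~\ref{thm:min} gives $M\sqsubseteq_\alpha N$ for
all $N\in R_\alpha$. Therefore $\bigodot^\alpha R_\alpha=M\sharp\alpha$, which proves the claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

The earlier proofs work with whole interpretations at every stage. They must therefore give
provisional values to the unsettled atoms, and then show that these values do not disturb the
settled ones. This is the purpose of $\alpha$-monotonicity and of the limit and reset operations.
A cut of order $\alpha$ does not distinguish among the values of higher order, so in our proof no
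provisional values are needed. Moreover, the two cuts of one order do not depend on each other,
and each is an instance of the classical least model theorem.

Two remarks on scope are in order. First, the countability of $B_P$ is used only from
Lemma~\ref{lem:depth} on, and plays no part in Theorems~\ref{thm:fix} and~\ref{thm:min}. Second,
our argument concerns normal programs, the setting of~\cite{RW05}. The results
of~\cite{Lud11,ER15,CCR20} also apply to richer formalisms, and we do not claim to reprove those
extensions.

\end{document}
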